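\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\TT{\mathbb{T}}
\def\one{\mathds{1}}
\def\d{\mathrm{d}}
\def\leq{\leqslant}
\def\geq{\geqslant}

\begin{document}
\title{The price of stopping only at jump epochs on discounted semi-Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} This paper asks how much is lost when a discounted semi-Markov process (SMP) can be stopped only at its jump epochs and not at arbitrary times. The state space is denumerable, the standard regularity condition holds, and the running and terminal payments are nonnegative. When the sojourn time in each state is independent of the next state, we determine the exact worst-case ratio of the two value functions, for any prescribed sojourn distributions and any number $n\geq2$ of states. The worst case is taken over transition matrices, payments and initial states, and both costs and rewards are treated. For a common sojourn distribution, the ratio is an $(n-1)$-fold iterate of an explicit function of one variable. In the reward problem with Pareto sojourn times it grows like $\log n$. For a general kernel, we show that the worst terminal payments are Green functions, and that the restriction is lossless for all payments if and only if the rates of transition between distinct states do not depend on the age. A maintenance system illustrates the results.

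\section{Introduction}

A continuous-time Markov chain does not age between its jumps. Hence, under the discounted criterion with state-dependent costs, it suffices to decide at each jump whether to stop. For semi-Markov processes (SMPs) the situation is different, because the time already spent in a state carries information about the next jump. The literature therefore contains two stopping models. Boshuizen \& Gouweleeuw \cite{BG93}, and Gugerli \cite{G86} for piecewise deterministic processes, allowed stopping at any time and obtained dynamic programming equations which contain an optimization over a waiting time; de Saporta, Dufour \& Gonzalez \cite{SDG10} gave a numerical scheme for such equations. Chen, Guo \& Liao \cite{CGL21,CGL22} allowed stopping only at jump epochs. For the discounted problem they constructed an equivalent decision process with two actions and proved that a hitting time is optimal.

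The second model is much simpler, and it is natural to ask how far its value can be from that of the first. The closest results known to us give conditions for the absence of a loss, or asymptotics on a fine time grid. Cantaluppi \cite{C84} studied when policies that are constant between jumps are optimal in semi-Markov decision chains; B\"auerle \& Popp \cite{BP18} gave conditions under which a risk-sensitive decision maker stops a Markov chain only at jumps; Zhong \cite{Z26} computed the leading term of the loss from freezing the actions of a controlled jump process on short intervals. We know of no sharp comparison of the two stopping models. The difficulty is that gains in different sojourns accumulate, and the process may return to a state arbitrarily often.

Our results concern the model of \cite{CGL21}, with nonnegative payments and under its regularity condition. (1). For kernels of the form $Q(t,j|i)=p_{ij}F_i(t)$ with prescribed $F_i$, we compute exactly the worst ratio of the two values over all transition matrices, payments and initial states, see Theorem \ref{main}. It is approached by a cycle along which the process advances with small probability. (2). If all $n\geq2$ states have the same sojourn distribution, the ratio is $\Phi^{n-1}(\rho)$ for an explicit map $\Phi$ and number $\rho$, see Theorem \ref{common}. For monotone hazard rates which vary regularly with nonzero index, its asymptotics in $n$ are given in Theorem \ref{rate}. (3). For an arbitrary fixed kernel, we identify the worst payments, bound the loss, and characterize the kernels without loss, see Proposition \ref{reduce} and Theorem \ref{general}. (4). All these results are also proved for the maximization of rewards, which is the form of the problem used for American options.

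Several ideas are borrowed. Asking for a worst-case ratio, and reducing to instances in which the weaker player is always indifferent, are familiar from prophet inequalities \cite{HK92}. The decomposition of potentials into Green functions and the Doob transform are classical \cite{KSK76}. The extremal role of states in series resembles that of the Erlang law among phase-type distributions \cite{AS87,Y02}. The main new step is Lemma \ref{key}, which compares an arbitrary transition matrix with a family of independent trials, one for each state.

Section 2 sets up the two stopping problems. Section 3 treats general kernels and reduces the question to Green functions. The exact constants are obtained in Section 4, and Section 5 applies them to a maintenance system.

\section{The optimal stopping time model}

Let $S$ be a finite or countably infinite set with at least two elements. Let $Q(t,j|i)$ be a semi-Markov kernel on $S$ such that each $F_i(t):=\sum_jQ(t,j|i)$ is a probability distribution function on $(0,\infty)$. Write $X_n$ for the successive states, $T_{n+1}$ for the sojourn time in $X_n$, and $S_n=T_1+\cdots+T_n$ for the jump epochs, with $S_0=0$. With $\mathscr F_n=\sigma(X_0,T_1,\ldots,T_n,X_n)$, we have $\PP_i(X_0=i)=1$ and
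$$
\PP_i(T_{n+1}\leq t,\ X_{n+1}=j\mid\mathscr F_n)=Q(t,j|X_n).
$$
A discount rate $\beta>0$ is fixed. The following condition, taken from \cite{CGL21}, is in force throughout the paper. It is automatic for finite $S$.

\begin{ass}\label{ass}
For some $\delta>0$ and $\epsilon>0$, we have $F_i(\delta)\leq1-\epsilon$ for all $i\in S$.
\end{ass}

It follows that
$$
L_i:=\EE_i[e^{-\beta T_1}]\leq\gamma:=1-\epsilon+\epsilon e^{-\beta\delta}<1 .
$$
Hence $\EE_i[e^{-\beta S_n}]\leq\gamma^n$ and $S_n\to\infty$ almost surely. Put $X(t)=X_n$ for $S_n\leq t<S_{n+1}$.

\begin{defn}
A \emph{stopping rule} is given by $\mathscr F_n$-measurable waiting times $D_n\in[0,\infty]$, $n\geq0$. It stops at the time
$$
\sigma=S_N+D_N,\qquad N=\inf\{n:D_n<T_{n+1}\},
$$
with $\sigma=\infty$ if $N=\infty$. It is a \emph{jump-epoch rule} if all $D_n\in\{0,\infty\}$. It is a \emph{timer rule} if $D_n=s_{X_n}$ for some constants $s_i\in[0,\infty]$, $i\in S$.
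\end{defn}

This is the usual description of the stopping times of a jump process \cite{D93}. The jump-epoch rules are the stopping times considered in \cite{CGL21}. For functions $c,g:S\to[0,\infty)$, let
$$
J^\sigma(i)=\EE_i\left[\int_0^\sigma e^{-\beta t}c(X(t))\,\d t+e^{-\beta\sigma}g(X(\sigma))\one_{\{\sigma<\infty\}}\right].
$$
Denote by $V(i)$ the infimum of $J^\sigma(i)$ over jump-epoch rules, and by $W(i)$ the infimum over all stopping rules. When $c$ and $g$ are read as rewards, the corresponding suprema are denoted by $\bar V(i)$ and $\bar W(i)$. Clearly $W\leq V$ and $\bar V\leq\bar W$.

\begin{defn}
The \emph{cost constant} and the \emph{reward constant} of $Q$ are
\begin{align*}
\kappa(Q)&=\sup\{k\leq 1: W\geq kV\text{ on $S$ for all }c,g\geq0\},\\
\bar\kappa(Q)&=\inf\{k\geq 1: \bar W\leq k\bar V\text{ on $S$ for all }c,g\geq0\},\qquad\inf\varnothing=\infty .
\end{align*}
\end{defn}

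We shall express these constants through the following functions of the age $s\in[0,\infty]$:
$$
K_{ij}(s)=\int_{(0,s]}e^{-\beta t}Q(\d t,j|i),\qquad a_i(s)=e^{-\beta s}(1-F_i(s)),\qquad m_i(s)=\int_0^sa_i(t)\,\d t .
$$
Let $K=(K_{ij})$ be the matrix with entries $K_{ij}(\infty)$. Its row sums are $L_i$. Put $m_i=m_i(\infty)=(1-L_i)/\beta$ and
$$
\alpha_i(s)=\frac{m_i(s)}{m_i},\qquad \ell_i(s)=\frac1{L_i}\sum_jK_{ij}(s).
$$
Both functions increase from $0$ to $1$. Since $\beta m_i(s)=1-\EE_i[e^{-\beta(T_1\wedge s)}]$, we have
\begin{equation}\label{id}
(1-L_i)\alpha_i(s)+L_i\ell_i(s)+a_i(s)=1 .
\end{equation}

\section{The reduction to Green functions}

In this section the kernel $Q$ is arbitrary. For a bounded function $u$ on $S$, define
$$
\TT_su(i)=c(i)m_i(s)+\sum_jK_{ij}(s)u(j)+a_i(s)g(i).
$$
Thus $\TT_0u=g$ and $\TT_\infty u=cm+Ku$, where $(cm)(i)=c(i)m_i$. The first lemma is standard, compare \cite{BG93,CGL21,G86}. We include its short proof.

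\begin{lem}\label{dp}
Let $c$ and $g$ be bounded. Then $W$ and $V$ are the unique bounded solutions of $u=\inf_s\TT_su$ and $u=\min\{\TT_0u,\TT_\infty u\}$, respectively. The value of a timer rule is the unique bounded solution of $u(i)=\TT_{s_i}u(i)$, $i\in S$, and $W$ is the infimum of the values of timer rules. The same holds for $\bar W$ and $\bar V$, with suprema in place of infima.
\end{lem}

\begin{proof}
All the operators involved are monotone $\gamma$-contractions in the supremum norm. For a bounded $u$ and any stopping rule, conditioning on $\mathscr F_n$ and telescoping give
$$
J^\sigma(i)-u(i)=\sum_{n\geq0}\EE_i\left[\one_{\{N\geq n\}}e^{-\beta S_n}\big(\TT_{D_n}u(X_n)-u(X_n)\big)\right].
$$
This identifies the value of a timer rule. If $u=\inf_s\TT_su$, the sum is nonnegative for every rule. It is at most $\varepsilon/(1-\gamma)$ for timers with $\TT_{s_i}u(i)\leq u(i)+\varepsilon$. Hence $u=W$. The other three cases follow in the same way.
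\end{proof}

Next, we describe how a Green function changes when one row of the matrix is scaled.

\begin{lem}\label{row}
Let $A$ be a matrix with $0\leq A\leq K$ entrywise, and let $j,z\in S$. For $t\in[0,1]$, let $A_t$ be $A$ with row $j$ multiplied by $t$, and put $f_t(i)=\sum_{n\geq0}A_t^n(i,z)$. Then there is $\eta\in[0,L_j]$ such that
\begin{equation}\label{convex}
f_t=f_0+\frac{t(1-\eta)}{1-t\eta}\,(f_1-f_0).
\end{equation}
In particular,
\begin{equation}\label{factor}
f_t\geq\frac{t(1-L_j)}{1-tL_j}\,f_1 .
\end{equation}
\end{lem}

\begin{proof}
Give each path the product of the entries of $A$ along it as its weight. Let $\eta$ be the total weight of the first-return loops at $j$. It is a return probability for the substochastic matrix $A$, so $\eta\leq\sum_kA_{jk}\leq L_j$.

A path from $i$ to $z$ with exactly $k\geq1$ steps starting at $j$ splits uniquely into a first passage to $j$, then $k-1$ first-return loops, and then a final piece. The total weight of these paths is therefore $v(i)\eta^{k-1}$, where $v(i)$ does not depend on $k$. Hence $f_t=f_0+vt/(1-t\eta)$, which gives (\ref{convex}). The coefficient in (\ref{convex}) lies in $[0,1]$ and is nonincreasing in $\eta$. Since $f_0\geq0$, (\ref{factor}) follows.
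\end{proof}

\begin{defn}
For $\lambda\in[0,1]^S$, let $\lambda K$ be the matrix $(\lambda_iK_{ij})$. The \emph{test pair} of $\lambda$ and $z\in S$ consists of the bounded functions
$$
c^z=\one_{\{z\}}/m_z,\qquad g^{\lambda,z}=\sum_{n\geq0}(\lambda K)^n(\cdot,z).
$$
Its any-time values are denoted by $W^{\lambda,z}$ and $\bar W^{\lambda,z}$.
\end{defn}

We have $g^{\lambda,z}=\one_{\{z\}}+\lambda Kg^{\lambda,z}\leq c^zm+Kg^{\lambda,z}$, with equality if $\lambda\equiv1$. By Lemma \ref{dp}, a test pair therefore satisfies
\begin{equation}\label{testvalue}
V=g^{\lambda,z},\qquad\text{and also }\ \bar V=g^{1,z}\ \text{ if }\lambda\equiv1 .
\end{equation}
The following proposition shows that no other payments need to be considered.

\begin{prop}\label{reduce}
With the states $i$ restricted to those for which the denominator is positive,
$$
\kappa(Q)=\inf_{\lambda,z,i}\frac{W^{\lambda,z}(i)}{g^{\lambda,z}(i)},\qquad
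\bar\kappa(Q)=\sup_{z,i}\frac{\bar W^{1,z}(i)}{g^{1,z}(i)}.
$$
If $S$ is finite, it suffices to take $\lambda\in\{0,1\}^S$.
\end{prop}

\begin{proof}
Call the right-hand sides $k$ and $\bar k$. By (\ref{testvalue}), $\kappa(Q)\leq k$ and $\bar\kappa(Q)\geq\bar k$.

For the converse, let $c$ and $g$ first be bounded. Put $x=(V-KV)^+$ and $\lambda_i=\min\{1,V(i)/KV(i)\}$, with $\lambda_i=1$ if $KV(i)=0$. Then $V=x+\lambda KV$, and $x\leq cm$ because $V\leq cm+KV$. Hence
$$
c\geq\sum_zx(z)c^z,\qquad g\geq V=\sum_zx(z)g^{\lambda,z}.
$$
For each rule, $J^\sigma$ is monotone and countably additive in $(c,g)$. It follows that $W\geq\sum_zx(z)W^{\lambda,z}\geq kV$. For rewards, put $x=\bar V-K\bar V\geq cm$. Then $c\leq\sum_zx(z)c^z$ and $g\leq\bar V=\sum_zx(z)g^{1,z}$, so $\bar W\leq\bar k\bar V$ whenever $\bar k<\infty$.

For general $c$ and $g$, let the subscript $M$ refer to the data $(c\wedge M,g\wedge M)$. By monotone convergence, $u=\lim_MV_M$ solves $u=\min\{g,cm+Ku\}$. By \cite[Theorem 4.2]{CGL21}, $V$ is the limit of the iterates of this equation started from $0$, so $V\leq u$. Thus $W\geq\lim_MW_M\geq kV$. Also $\bar W=\sup_M\bar W_M\leq\bar k\bar V$.

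Finally, let $S$ be finite. Applying (\ref{convex}) to each row in turn writes $g^{\lambda,z}$ as a convex combination of the functions $g^{\mu,z}$ with $\mu\in\{0,1\}^S$. The last assertion follows because $W$ is concave in $g$.
\end{proof}

In particular, both constants are determined by bounded data. We can now characterize the kernels without loss and bound the loss for the others. Let $\ell_i^-(s)$ and $\ell_i^+(s)$ be the infimum and the supremum of $K_{ij}(s)/K_{ij}$ over the states $j$ with $K_{ij}>0$.

\begin{thm}\label{general}
Under Assumption \ref{ass}, the following statements hold.
\begin{itemize}
\item[(a).] Each of the equalities $\kappa(Q)=1$ and $\bar\kappa(Q)=1$ is equivalent to the existence of constants $u_{ij}\geq0$ with
\begin{equation}\label{markov}
Q(\d t,j|i)=u_{ij}(1-F_i(t))\,\d t\qquad\text{for all } j\neq i .
\end{equation}
\item[(b).] If $k\in[0,1]$ satisfies $k\leq\alpha_i(s)+a_i(s)$ and $k(1-\ell_i^-(s))\leq a_i(s)$ for all $i$ and $s$, then $\kappa(Q)\geq k$. If $k\in[1,\infty)$ satisfies the reverse inequalities with $\ell_i^+$ in place of $\ell_i^-$, then $\bar\kappa(Q)\leq k$.
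\end{itemize}
\end{thm}

\begin{proof}
$(a)$. Condition (\ref{markov}) is equivalent to $K_{ij}(s)=\alpha_i(s)K_{ij}$ for all $s$ and $j\neq i$. By (\ref{id}),
\begin{equation}\label{incr}
\TT_su(i)-u(i)=m_i(s)\big(c(i)-\beta u(i)\big)+\sum_{j\neq i}K_{ij}(s)\big(u(j)-u(i)\big)+a_i(s)\big(g(i)-u(i)\big).
\end{equation}
Under (\ref{markov}), this equals $\alpha_i(s)(\TT_\infty u-u)(i)+a_i(s)(\TT_0u-u)(i)$. For bounded data it is nonnegative when $u=V$ and nonpositive when $u=\bar V$. Lemma \ref{dp} gives $W=V$ and $\bar W=\bar V$.

Conversely, fix $j\neq i$. For $|t|<1-\gamma$, put $g=1+t\one_{\{j\}}$ and $c=(g-Kg)/m$. These functions are positive and bounded, and $V=\bar V=g$. By (\ref{incr}),
$$
\TT_sg(i)-g(i)=t\big(K_{ij}(s)-\alpha_i(s)K_{ij}\big).
$$
If $\kappa(Q)=1$, then $W=g$, so this expression is nonnegative for both signs of $t$. If $\bar\kappa(Q)=1$, it is nonpositive for both signs. In either case it vanishes.

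$(b)$. For bounded data, the inequalities $V\leq cm+KV$ and $V\leq g$ give
$$
\TT_s(kV)(i)\geq\Big(\min\{\alpha_i(s),k\ell_i^-(s)\}+a_i(s)\Big)V(i)\geq kV(i).
$$
Iterating the monotone contraction $\inf_s\TT_s$ yields $W\geq kV$. For rewards, replace the minimum by a maximum and reverse the inequalities.
\end{proof}

\section{The exact constants for given sojourn distributions}

The bounds of Theorem \ref{general}$(b)$ take no account of the number of states. We now determine the exact constants for kernels of \emph{product form},
\begin{equation}\label{product}
Q(t,j|i)=p_{ij}F_i(t),
\end{equation}
where the $F_i$ are given and $P=(p_{ij})$ is an arbitrary stochastic matrix, with $p_{ii}>0$ allowed. In this case $K_{ij}=L_ip_{ij}$ and $K_{ij}(s)=\ell_i(s)K_{ij}$.

For $j\in S$ and $s\in[0,\infty]$, define the nondecreasing affine map
\begin{equation}\label{phi}
\varphi_{j,s}(r)=\frac{a_j(s)+(1-L_j)\ell_j(s)\,r}{1-L_j\ell_j(s)},
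\end{equation}
and put
\begin{align*}
\Phi_j(r)&=\inf_s\varphi_{j,s}(r),&\rho_j&=\inf_s\{\alpha_j(s)+a_j(s)\},\\
\bar\Phi_j(r)&=\sup_s\varphi_{j,s}(r),&\bar\rho_j&=\sup_s\{\alpha_j(s)+a_j(s)\}.
\end{align*}
These depend only on $F_j$ and $\beta$. If $F_j(s)=1$, then $\ell_j(s)=1$, $a_j(s)=0$ and $\varphi_{j,s}$ is the identity. Otherwise $\ell_j(s)<1$ and
\begin{equation}\label{trial}
\varphi_{j,s}(r)=q_j(s)R_j(s)+(1-q_j(s))\,r,
\end{equation}
where
\begin{equation}\label{qR}
q_j(s)=\frac{1-\ell_j(s)}{1-L_j\ell_j(s)}\in(0,1],\qquad
R_j(s)=\frac{a_j(s)}{1-\ell_j(s)}=\frac{L_j}{\EE_j[e^{-\beta(T_1-s)}\mid T_1>s]}.
\end{equation}
Taking $s=\infty$ shows that $\Phi_j(r)\leq r\leq\bar\Phi_j(r)$ and $\rho_j\leq1\leq\bar\rho_j$.

Formula (\ref{trial}) describes a trial which pays $R_j(s)$ with probability $q_j(s)$ and pays $r$ otherwise. The next lemma shows that, however often the process returns to a state, that state is worth at most one such trial.

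\begin{lem}\label{key}
Let $Q$ have product form. Fix $\lambda\in[0,1]^S$, $z\in S$ and timers $(s_j)$. Write $\alpha_j,\ell_j,a_j,q_j,R_j$ for the values of these functions at $s_j$. Put $A=\lambda K$ and $f=g^{\lambda,z}$, and let $w$ be the bounded solution of
\begin{equation}\label{w}
w(j)=\alpha_z\one_{\{z\}}(j)+a_jf(j)+\ell_j\sum_kA_{jk}w(k),\qquad j\in S.
\end{equation}
Let $f(i)>0$ and $E=\{j\neq z:\ell_j<1\}$. Then there are a random state $\xi\in E\cup\{z\}$ and a number $r_z\in[\rho_z,\bar\rho_z]$ such that, with $r_j=R_j$ for $j\in E$,
\begin{equation}\label{rep}
\frac{w(i)}{f(i)}=\EE[r_\xi],
\end{equation}
and
\begin{equation}\label{indep}
\PP(\xi\in B)\leq1-\prod_{j\in B}(1-q_j)\qquad\text{for every finite }B\subset E .
\end{equation}
\end{lem}

\begin{proof}
We have $f(z)=1/(1-\eta)$, where $\eta\leq L_z$ is the return probability to $z$ under $A$. Hence $\theta:=1/f(z)\in[1-L_z,1]$. On $\{f>0\}$ define $\hat A_{jk}=A_{jk}f(k)/f(j)$. Since $f=\one_{\{z\}}+Af$, row $z$ of $\hat A$ sums to $1-\theta$ and every other row sums to $1$.

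Run the chain with transition matrix $\hat A$ from $i$. It is alive after $n$ steps with probability $A^nf(i)/f(i)\to0$. Thus it dies almost surely, and its last state is $z$. Given the trajectory, mark the visits independently, a visit to $j$ being marked with probability $1-\ell_j$. Let $\xi$ be the state at the first marked visit, and let $\xi=z$ if there is none.

Let $\nu_j=\sum_n(\ell\hat A)^n(i,j)$, which is the expected number of visits to $j$ that are not preceded by a marked visit. Then
$$
\PP(\xi=j)=\nu_j(1-\ell_j)\quad(j\neq z),\qquad\PP(\xi=z)=\nu_z(1-\ell_z+\ell_z\theta).
$$
The set $\{f=0\}$ is closed under $A$ and does not contain $z$. It therefore contributes nothing to the Neumann series of (\ref{w}), and we put $\nu_j=0$ on it. Dividing that series by $f(i)$ gives
$$
\frac{w(i)}{f(i)}=\sum_{j\neq z}\nu_ja_j+\nu_z(\alpha_z\theta+a_z).
$$
Since $a_j=0$ whenever $\ell_j=1$, this is (\ref{rep}) with
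$$
r_z=\frac{\alpha_z\theta+a_z}{1-\ell_z+\ell_z\theta}.
$$
This fraction is monotone in $\theta\in[1-L_z,1]$. It equals $1$ at $\theta=1-L_z$ by (\ref{id}), and it equals $\alpha_z+a_z$ at $\theta=1$. Hence $r_z\in[\rho_z,\bar\rho_z]$.

It remains to prove (\ref{indep}). The whole trajectory equals a given path $i=y_0,\ldots,y_n=z$ with probability
$$
\theta\prod_{k<n}\hat A_{y_ky_{k+1}}=\frac1{f(i)}\prod_{k<n}A_{y_ky_{k+1}}.
$$
Since $z\notin B$, every visit to $B$ is followed by a step. The probability that no visit to $B$ is marked is therefore $f^B(i)/f(i)$, where $f^B$ is the Green function with pole $z$ of the matrix obtained from $A$ by multiplying each row $j\in B$ by $\ell_j$. We scale these rows one at a time and apply (\ref{factor}) at each step. This gives
$$
\PP(\xi\notin B)\geq\frac{f^B(i)}{f(i)}\geq\prod_{j\in B}\frac{\ell_j(1-L_j)}{1-\ell_jL_j}=\prod_{j\in B}(1-q_j).\qedhere
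$$
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
Let $|S|\geq2$, and let $(F_i)_{i\in S}$ satisfy Assumption \ref{ass}. For the kernels (\ref{product}),
\begin{align}
\inf_P\kappa(Q)&=\inf\ \Phi_{j_1}\circ\cdots\circ\Phi_{j_k}(\rho_z),\label{cost}\\
\sup_P\bar\kappa(Q)&=\sup\ \bar\Phi_{j_1}\circ\cdots\circ\bar\Phi_{j_k}(\bar\rho_z).\label{reward}
\end{align}
On the left, $P$ ranges over all stochastic matrices on $S$. On the right, $k\geq1$ and $j_1,\ldots,j_k,z$ range over distinct states.
\end{thm}

\begin{proof}
Denote the right-hand sides by $\kappa_*$ and $\kappa^*$. Since $|S|\geq2$ and $\Phi_j(r)\leq r\leq\bar\Phi_j(r)$, they do not change if $k=0$ is allowed.

\emph{Step 1: the bound for costs.} Take a test pair and a timer rule. By Lemma \ref{dp}, the value of the rule solves (\ref{w}) with $K$ in place of $A$. It is therefore at least $w$, and it equals $w$ if $\lambda\equiv1$. By Lemma \ref{dp} and Proposition \ref{reduce}, the inequality $\kappa(Q)\geq\kappa_*$ will follow once we show that $\EE[r_\xi]\geq\kappa_*$ in Lemma \ref{key}.

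Let $B=\{j_1,\ldots,j_k\}$ be a finite subset of $E_-=\{j\in E:r_j<\rho_z\}$, numbered so that $r_{j_1}\leq\cdots\leq r_{j_k}$. Perform independent trials with success probabilities $q_j$, $j\in B$. Let $Y$ be the value $r_j$ of the first successful trial in this order, and let $Y=\rho_z$ if all fail. By (\ref{trial}) and monotonicity,
$$
\EE[Y]=\varphi_{j_1,s_{j_1}}\circ\cdots\circ\varphi_{j_k,s_{j_k}}(\rho_z)\geq\kappa_* .
$$
For $u<\rho_z$, the event $\{Y\leq u\}$ occurs exactly when some trial with $r_j\leq u$ succeeds. Applying (\ref{indep}) to $\{j\in B:r_j\leq u\}$, we get $\PP(\xi\in B,\ r_\xi\leq u)\leq\PP(Y\leq u)$. Integration over $u\in[0,\rho_z)$ gives
$$
\EE\big[(\rho_z-r_\xi)\one_{\{\xi\in B\}}\big]\leq\rho_z-\EE[Y]\leq\rho_z-\kappa_* .
$$
Let $B$ increase to $E_-$. Since $r_\xi\geq\rho_z$ on $\{\xi\notin E_-\}$, we obtain $\EE[r_\xi]\geq\kappa_*$.

\emph{Step 2: the bound for rewards.} Now $\lambda\equiv1$. Take a finite subset $B$ of $E_+=\{j\in E:r_j>\bar\rho_z\}$ and order it by decreasing $r_j$. Define $Y$ as before, with $Y=\bar\rho_z$ if all trials fail. Then $\EE[Y]\leq\kappa^*$, and (\ref{indep}) gives $\PP(\xi\in B,\ r_\xi\geq u)\leq\PP(Y\geq u)$ for $u>\bar\rho_z$. Hence
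$$
\EE\big[(r_\xi-\bar\rho_z)\one_{\{\xi\in B\}}\big]\leq\kappa^*-\bar\rho_z .
$$
Letting $B$ increase to $E_+$ gives $\EE[r_\xi]\leq\kappa^*$. Thus $\bar\kappa(Q)\leq\kappa^*$.

\emph{Step 3: sharpness.} Fix $k\geq1$ and distinct states, which we rename $1,\ldots,k$ and $z=k+1$. Fix timers for them, and use the abbreviations of Lemma \ref{key}. For $\varepsilon\in(0,1)$, let
\begin{equation}\label{cycle}
p_{jj}=1-\varepsilon,\quad p_{j,j+1}=\varepsilon\quad(1\leq j\leq k),\qquad p_{z1}=1,
\end{equation}
and let all other states be absorbing. Take the test pair with $\lambda\equiv1$ and pole $z$, and put $f=g^{1,z}$. By (\ref{testvalue}), $V=\bar V=f$. Moreover,
$$
\big(1-L_j(1-\varepsilon)\big)f(j)=L_j\varepsilon f(j+1)\quad(j\leq k),\qquad f(z)=1+L_zf(1).
$$
Since $f\leq1/(1-\gamma)$, we have $f(1)=O(\varepsilon)$, and so $\theta=1/f(z)\to1$ as $\varepsilon\to0$. By (\ref{w}), the ratios $y_j=w(j)/f(j)$ satisfy
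\begin{align*}
y_j&=a_j+\ell_j\Big(L_j(1-\varepsilon)y_j+\big(1-L_j(1-\varepsilon)\big)y_{j+1}\Big),\qquad j\leq k,\\
y_z&=\alpha_z\theta+a_z+\ell_z(1-\theta)y_1 .
\end{align*}
As $\varepsilon\to0$, this linear system tends to the nonsingular triangular system $y_j=\varphi_{j,s_j}(y_{j+1})$, $y_z=\alpha_z+a_z$. Hence
$$
y_1\longrightarrow\varphi_{1,s_1}\circ\cdots\circ\varphi_{k,s_k}(\alpha_z+a_z).
$$
For every $\varepsilon$ we have $\kappa(Q)\leq y_1\leq\bar\kappa(Q)$. The maps $\varphi_{j,s}$ are continuous and nondecreasing. Taking the infimum or the supremum over $s_z,s_k,\ldots,s_1$ in turn therefore gives the compositions in (\ref{cost}) and (\ref{reward}).
\end{proof}

\begin{rem}
Without (\ref{product}), the sojourn distributions alone give in general no positive bound for costs. Let $S=\{1,2\}$, let $F_1$ be continuous, and choose $s$ with $F_1(s)<1$. Suppose that a sojourn in state $1$ leads to state $2$ if it is longer than $s$, and back to state $1$ otherwise. For the test pair with $\lambda\equiv1$ and $z=2$, the timer $s$ prevents the process from reaching state $2$. Hence $W(1)\leq a_1(s)V(1)/(1-L_1)$, and $a_1(s)\to0$ as $F_1(s)\to1$.
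\end{rem}

\begin{rem}
By (\ref{id}), $\bar\Phi_j(r)\leq r+1$ for $r\geq0$, and clearly $\bar\rho_z\leq2$. So $\bar W\leq(n+1)\bar V$ for every kernel (\ref{product}) with $n\geq2$ states. The factor $n+1$ cannot be lowered. Indeed, let $F_z$ be the point mass at $t$, and let the other $F_j$ have mass $1/2$ at each of $t$ and $1/t$. As $t\to0$, we have $\bar\rho_z\to2$ and $\varphi_{j,t}(r)\to r+1$.
\end{rem}

From now on in this section, all states have the same sojourn distribution $F$, and we drop the state index. Denote the constants (\ref{cost}) and (\ref{reward}) by $\kappa_n$ and $\bar\kappa_n$, where $n=|S|\leq\infty$.

\begin{thm}\label{common}
For every distribution $F$ on $(0,\infty)$ and $2\leq n<\infty$,
$$
\kappa_n=\Phi^{n-1}(\rho),\qquad\bar\kappa_n=\bar\Phi^{n-1}(\bar\rho),
$$
where the powers denote iteration. As $n\to\infty$, these numbers converge monotonically to
$$
\kappa_\infty=\min\Big\{\rho,\inf_{s:F(s)<1}R(s)\Big\},\qquad
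\bar\kappa_\infty=\max\Big\{\bar\rho,\sup_{s:F(s)<1}R(s)\Big\}.
$$
\end{thm}

\begin{proof}
Since $\Phi(r)\leq r$, Theorem \ref{main} gives the formula for $\kappa_n$ and shows that $\kappa_n$ decreases to $\kappa_\infty$. By (\ref{trial}), the iterates never fall below $\min\{\rho,\inf_sR(s)\}$. On the other hand, $\Phi^k(\rho)\leq\rho$, and $\Phi^k(\rho)\leq\varphi_s^k(\rho)\to R(s)$ whenever $F(s)<1$. The reward case is symmetric.
\end{proof}

For infinite $S$, the constants coincide with the bounds of Theorem \ref{general}$(b)$. The next theorem shows that these limits can be approached very slowly.

\begin{thm}\label{rate}
Let $1-F(t)=\exp(-\int_0^th(u)\,\d u)$, where $h$ is positive and monotone on $(0,\infty)$ and regularly varying at infinity with index $p\neq0$. Define $s_n$ by $a(s_n)=1/n$.
\begin{itemize}
\item[(a).] If $p>0$, then $\bar\kappa_n=\bar\rho$ for all $n\geq2$, and $\kappa_n-L\sim\beta L/h(s_n)$ as $n\to\infty$.
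\item[(b).] If $p<0$, then $\kappa_n=\rho$ for all $n\geq2$, and $\bar\kappa_n\sim\beta L/h(s_n)$ as $n\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
We have $a(s)=\int_s^\infty(\beta+h)a$ and $L(1-\ell(s))=\int_s^\infty ha$. Hence
\begin{equation}\label{Rh}
R(s)=L+\frac{\beta L}{H(s)},\qquad H(s):=\frac{\int_s^\infty h(t)a(t)\,\d t}{\int_s^\infty a(t)\,\d t}.
\end{equation}
The average $H$ is monotone in the same direction as $h$, and $R(0)=1$. By (\ref{id}),
\begin{equation}\label{sign}
(1-L)\big(\alpha(s)+a(s)-1\big)=L\big(1-\ell(s)\big)\big(1-R(s)\big).
\end{equation}
In case $(a)$, $R$ is nonincreasing, so $R\leq1$ and $\rho=1$. Theorem \ref{common} gives $\bar\kappa_n=\bar\rho$. In case $(b)$, $R$ is nondecreasing, so $R\geq1$, $\bar\rho=1$ and $\kappa_n=\rho$.

Next, $H(s)\sim h(s)$. Indeed, $H(s)=\EE[h(s+U)]$, where $U$ has density proportional to $e^{-\beta u}(1-F(s+u))$ on $(0,\infty)$. Thus $U$ is stochastically smaller than an exponential variable $\zeta$ of rate $\beta$, and $H(s)$ lies between $h(s)$ and $\EE[h(s+\zeta)]$. The ratio of these two numbers tends to $1$ by Potter's bound \cite[Theorem 1.5.6]{BGT87} and dominated convergence.

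Fix $\varepsilon\in(0,1)$ and put $t_\pm=(1\pm\varepsilon)s_n$. The function $-\log a(s)=\beta s+\int_0^sh$ is regularly varying with index $\max\{1,1+p\}$. So, for large $n$,
$$
a(t_+)\leq n^{-1-\varepsilon/2},\qquad a(t_-)\geq n^{-1+\varepsilon/2}.
$$
Since $s_n\leq\beta^{-1}\log n$, the numbers $H(t_\pm)$ and $R(t_\pm)$ are $n^{o(1)}$. By (\ref{qR}), $a/R\leq q\leq a/((1-L)R)$. Consequently,
\begin{equation}\label{oneside}
\varphi_{t_-}^{\,n-1}(1)=R(t_-)+(1-q(t_-))^{n-1}(1-R(t_-))=R(t_-)+O(1/n).
\end{equation}
This bounds $\kappa_n$ from above in case $(a)$ and $\bar\kappa_n$ from below in case $(b)$.

For the opposite bounds, put $d=a(t_+)/(L(1-L))$ and use $\varphi_s(r)-r=q(s)(R(s)-r)$. In case $(a)$, let $r\leq R(t_+)$. This difference is nonnegative for $s\leq t_+$ and at least $-q(s)\geq-d$ for $s>t_+$. By induction, $\kappa_n\geq R(t_+)-nd$. In case $(b)$, let $r\geq R(t_+)$. The difference is nonpositive for $s\leq t_+$ and at most $q(s)R(s)\leq d$ for $s>t_+$. Hence $\bar\kappa_n\leq R(t_+)+nd$.

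The error $nd=O(n^{-\varepsilon/2})$ and the error in (\ref{oneside}) are negligible compared with $1/H(t_\pm)$. Also $H(t_\pm)\sim(1\pm\varepsilon)^ph(s_n)$. Using (\ref{Rh}) and letting $\varepsilon\to0$ proves both statements, since in case $(b)$ the term $L$ is negligible.
\end{proof}

For instance, the Weibull distribution $1-F(t)=e^{-t^k}$ with $k>1$ gives
$$
\kappa_n-L\sim\frac{\beta L}{k}(\log n)^{-(k-1)/k},
$$
and the Pareto distribution $1-F(t)=(1+t)^{-k}$ with $k>0$ gives
$$
\bar\kappa_n\sim\frac Lk\log n .
$$
The growth in case $(b)$ occurs even without a running reward. Since $\bar\rho=1$, we may take $s_z=0$ in Step 3 of the proof of Theorem \ref{main}. Replacing $c^z$ by $0$ then changes neither $\bar V$ nor the value of the timer rule.

\section{An application to a maintenance system}

\begin{exm}
Consider the three-state maintenance system of \cite[Example 5.1]{CGL21}, in which $\beta=0.05$,
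$$
P=\begin{pmatrix}0.8&0.15&0.05\\0.6&0.2&0.2\\0.1&0.1&0.8\end{pmatrix},\qquad c=(5,30,80),\qquad g=(300,350,400).
$$
The sojourn times there are exponential with means $10$, $0.5$ and $1$, and $V\approx(147.69,\,222.56,\,400)$. By Theorem \ref{general}$(a)$, $W=V$.

Suppose first that the means are kept, but the sojourn times are only known to be new better than used. This means that each residual sojourn time is stochastically smaller than a fresh one. Then $L_j\leq R_j\leq1$ by (\ref{qR}), and $\rho_j=1$ by (\ref{sign}). Theorem \ref{main} and Jensen's inequality give
$$
W\geq\big(\min_jL_j\big)V\geq e^{-0.5}\,V
$$
for all $P$, $c$ and $g$. Over all $P$, $c$ and $g$, the constant is sharp for deterministic sojourn times, for which $\Phi_j(r)=\min\{r,L_j\}$. If the sojourn time in state $1$ remains exponential, then $R_1\equiv1$ and the bound improves to $W\geq e^{-0.05}V\geq0.95\,V$.

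A highly variable sojourn time can cause a large loss even with the data above. Keep $F_1$ and $F_2$ exponential, and let $F_3$ have masses $0.9$ and $0.1$ at $t_1<t_2$. Choose $t_1$ so that $e^{-\beta t_1}=0.999$, and $t_2$ so that $L_3$ keeps its original value $20/21$. Since $V$ depends on $F_3$ only through $L_3$, we still have $V(3)=400$. However, $W\leq V$ and $W(3)\leq\TT_{t_1}W(3)$ give
$$
W(3)\leq1.6+0.8991\big(0.1V(1)+0.1V(2)+0.8W(3)\big)+0.0999\times400 ,
$$
and hence $W(3)<267$.
\end{exm}

\begin{exm}
Let a system have $n\geq2$ wear levels. Suppose that every sojourn lasts $t_1$ or $t_2$ with equal probability, independently of the next level, where $e^{-\beta t_1}=4/5$ and $e^{-\beta t_2}=2/5$. Then $L=3/5$. The function $\alpha+a$ starts from $1$, increases on $[0,t_1)$ and on $[t_1,t_2)$, and equals $1$ from $t_2$ on. So $\rho=\alpha(t_1)+a(t_1)=9/10$. Minimizing (\ref{phi}) on each of these three intervals gives
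$$
\Phi(r)=\min\Big\{\frac45,\ \frac13+\frac49r,\ r\Big\}.
$$
By Theorem \ref{common},
$$
\kappa_n=\frac35+\frac3{10}\Big(\frac49\Big)^{n-1}.
$$
Thus the supremum of $V/W$ is $15/11$ for two levels and $135/89$ for three, and it increases to $5/3$. By (\ref{cycle}), it is approached by a system which passes slowly through all its levels in order and incurs a running cost only at the last one.
\end{exm}

\end{document}
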